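# Hardness of robust parameter search for chance-constrained knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chance-constrained 0–1 program is often handled by solving a robust model, testing the feasibility probability of its solution, and adjusting the robustness parameter. We study how far this scheme, as formulated by Klopfenstein (2009), can be improved. We consider knapsack problems with binary-encoded data, independent uniform weights varying by at most 10%, and tolerance 0.1. With one constraint, proportional variations and exact probabilities, a single robust problem yields half of the optimum, but approximating the value of the best parameter within any better constant factor is $\Sigma_2^p$-hard. The budget of Bertsimas and Sim has the same threshold when variations need not be proportional and every item fits alone. With two constraints, proportional variations and exact probabilities, it is PSPACE-hard to decide whether Klopfenstein's fast algorithm returns almost the optimum or an arbitrarily small fraction of it. When the Hoeffding bound replaces exact probabilities, the two hardness results for proportional variations hold with ratio 9/10.

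**Keywords.** Chance constraints, robust optimization, knapsack, polynomial hierarchy, PSPACE.

**Mathematics Subject Classification.** 90C10, 90C15, 68Q17.

## 1. Introduction

Robust models are attractive substitutes for chance constraints, because they are often about as easy to solve as the nominal problem. Their level of protection has to be chosen, however, and a priori probability bounds tend to set it too high. A common remedy is to try several levels and to test each robust solution afterwards. This was proposed for the knapsack problem in [15] with the model of Bertsimas and Sim [2]. Related searches appear in power systems [12] and in recent sampling methods [5].

Klopfenstein [14] extended the approach to general 0–1 programs. His robust model RILP depends on a parameter vector $\gamma$ and on a subset of the variables, and some choice of both yields an optimal chance-constrained solution. For the sake of tractability, he then searches over $\gamma$ alone. Two small examples in [14] show that this search may miss the optimum and that the feasibility probability is not monotone in $\gamma$. His *fast algorithm* therefore increases $\gamma$ step by step, with a pseudo-polynomial bound on the number of steps. It performs well on random instances, and theoretical guarantees are left as future work.

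Existing complexity results address neighbouring questions. Robust integer programs with a prescribed uncertainty set are classified in [17], and the construction of budgeted sets from data is studied in [7]. The loss due to full protection in the knapsack problem is known [16]. Closest to us, Caprara *et al.* [3], building on [6], proved $\Sigma_2^p$-completeness of the bilevel problem of [4], in which a leader chooses a knapsack capacity. Their leader has an objective of his own, whereas here there is only one profit vector and a probability test. PSPACE-hardness of an algorithm's output is known for the Lemke–Howson and simplex methods [8,10]. We know of no such result for robust heuristics.

Our aim is to determine the limits of the search over $\gamma$. We use the setting of the experiments of [14]: independent uniform weights, tolerance 0.1 and, unless otherwise stated, variations equal to 10% of the minimal weights. For one constraint and exact probabilities, we prove a guarantee of 1/2 and show that it is $\Sigma_2^p$-hard to improve on it, even relative to the best parameter. For two constraints, the fast algorithm has no guarantee, and predicting its result is PSPACE-hard. Thus, unless the polynomial hierarchy collapses, polynomially many calls to an exact integer programming solver can neither tune the model beyond 1/2 nor shortcut the algorithm. These reductions use large coefficients, but tuning remains hard with small ones when the number of constraints is unbounded.

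## 2. Problems and formulations

### 2.1. Chance-constrained and robust problems

There are $n$ items and $m$ rows. Profits $p_i$ and capacities $b_j$ are positive integers. The weight of item $i$ in row $j$ is
$$A_{ji}=w_{ji}+\delta_{ji}\eta_{ji},\qquad 0\le\delta_{ji}\le w_{ji}/10,$$
where $w_{ji}$ is a non-negative integer and the $\eta_{ji}$ are independent and uniform on $[0,1]$. An instance is *proportional* if $\delta=w/10$. An item *fits alone* if $w_{ji}+\delta_{ji}\le b_j$ for all $j$. We identify $x\in\{0,1\}^n$ with a set of items, and call $w_jx$ its weight in row $j$.

We call $x$ *chance-feasible* if $P(Ax\le b)\ge0.9$. The largest profit of such a solution is $V^*$. All results also hold for separate constraints $P(A_jx\le b_j)\ge0.9$.

Let $D_j=\sum_i\delta_{ji}$. For $\gamma\in[0,1]^m$, the problem RILP($\gamma$) of [14] is
$$\max\big\{px\ :\ w_jx+\min\{\delta_jx,\ \gamma_jD_j\}\le b_j\ \ \forall j,\quad x\in\{0,1\}^n\big\}.$$
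The model of [2] replaces the minimum by $\max\{\sum_i\delta_{ji}x_i\zeta_i:0\le\zeta\le1,\ \sum_i\zeta_i\le\Gamma_j\}$, with real budgets $\Gamma_j\ge0$.

### 2.2. Feasibility tests

Let $d_j=b_j-(w_j+\delta_j/2)x$. We set $\beta_j(x)=0$ if row $j$ holds for the maximal weights, $\beta_j(x)=1$ if $d_j<0$, and otherwise
$$\beta_j(x)=\exp\Big(-2d_j^2\Big/\sum_i\delta_{ji}^2x_i\Big).$$
Hoeffding's inequality [11] gives $P(A_jx>b_j)\le\beta_j(x)$.

A *test* accepts or rejects each solution.

- It is *admissible* if it rejects $x$ whenever $P(A_jx\le b_j)\le0.88$ for some $j$, and accepts $x$ whenever $\sum_j\beta_j(x)\le0.08$.
- It is *accurate* if, in addition, it accepts $x$ whenever $P(Ax\le b)\ge0.92$.

The *exact test*, which accepts precisely the chance-feasible solutions, is accurate. So is any test that estimates probabilities with error below 0.02. The Hoeffding test $\prod_j(1-\beta_j(x))\ge0.9$ is admissible, and remains so if it is evaluated to three decimals, which takes polynomial time. All tests below are admissible.

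We denote by $V_{\rm rob}$ the largest profit of an accepted solution that is optimal for some RILP($\gamma$).

### 2.3. The fast algorithms

The fast algorithm (FA) of [14, Sect. 5.3] is as follows.

> **Step 0:** Set $\gamma=0$.
>
> **Step 1:** Let $x$ be optimal for RILP($\gamma$). If $x$ is accepted, return it.
>
> **Step 2:** For each $j$, set $\gamma_j\leftarrow1$ if $\delta_jx\le\gamma_jD_j$, and $\gamma_j\leftarrow(b_j-w_jx)/D_j$ otherwise.
>
> **Step 3:** Select a row with $\gamma_j<1$, add $1/D_j$ to $\gamma_j$, and go to Step 1.

The alternative algorithm (AFA) uses the protection $\gamma_jD_j$ instead of the minimum. Once Step 2 gives $\gamma_j=1$, it writes row $j$ with the maximal weights.

We denote by $V_{\rm FA}$ the profit returned by either algorithm. In [14], Step 3 selects the row of least expected slack. Our lower bounds hold for every selection rule and every choice among optimal solutions.

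Call $x$ *heavy* if $w_jx>b_j/1.1$ for all $j$. A *descent* is any process of the following form. Starting from $t=b$, it maximizes $px$ subject to $wx\le t$, and stops if the solution $x$ is accepted. Otherwise it repeats with new capacities such that
$$w_jx-1\le t_j\le w_jx\ \text{ for all }j,\qquad t_j<w_jx\ \text{ for some }j.\tag{2.1}$$
Capacities never increase in a descent, and a rejected solution never fits again.

**Lemma 2.1.** *On a proportional instance, RILP($\gamma$) is the nominal problem with capacities $t_j=\max\{b_j/1.1,\ b_j-\gamma_jD_j\}$. If every rejected $x$ with $wx\le b$ is heavy, then FA and AFA are descents.*

*Proof.* Row $j$ of RILP($\gamma$) holds if and only if $1.1w_jx\le b_j$ or $w_jx\le b_j-\gamma_jD_j$. This gives the first statement.

Suppose that Step 2 has not yet set any $\gamma_j$ to 1, and let $x$ be the current, rejected solution. Since $x$ is heavy and feasible, in both algorithms
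$$\gamma_jD_j\le b_j-w_jx<\delta_jx\le D_j\quad\text{for all }j.$$
Hence Step 2 takes its second branch in every row, leaves $\gamma_j<1$, and makes the capacity equal to $w_jx$. Step 3 lowers one capacity to $w_jx-1$ or, in FA, to $b_j/1.1$ if this is larger. Thus (2.1) holds. □

When $m=1$, the hypothesis always holds, because a solution that is not heavy fits with its maximal weights.

## 3. On the construction of hard instances

### 3.1. Encoding a circuit

The next lemma is the classical reduction to subset sum (*cf.* [13]), with the outputs of the circuit attached to the items. We write $h(S)=\sum_{g\in S}h_g$, and similarly for other vectors.

**Lemma 3.1.** *Consider a Boolean circuit that declares each input $z$ valid or not, and computes non-negative integers $f_1(z),\dots,f_k(z)$ in binary. One can construct in polynomial time a set $G$, positive integers $H$ and $h_g$, and non-negative integers $f_{l,g}$ ($g\in G$), with the following property. The subsets $S\subseteq G$ with $h(S)=H$ are in bijection with the valid inputs, and $f_l(S)=f_l(z)$ when $S$ corresponds to $z$.*

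*Proof.* Assume that all gates are NAND gates. We write the following equations in 0–1 variables:

- $z_i+\bar z_i=1$ for each input bit;
- $u+v+2g+s_g=3$ for each gate $g=\mathrm{NAND}(u,v)$, with a new variable $s_g$;
- one equation setting the validity output to 1.

A gate equation determines $g=\mathrm{NAND}(u,v)$ and $s_g$ uniquely. So the solutions of the system correspond to the valid inputs.

No side of an equation exceeds 5. Multiplying the equations by distinct powers of 6 and adding them therefore gives one equivalent equation $h(S)=H$, where $G$ is the set of variables. Finally, let $f_{l,g}$ be the sum of $2^a$ over the positions $a$ such that $g$ is bit $a$ of $f_l$. □

### 3.2. Frames

Fix $\rho\in(0,1/20)$. Our instances contain $k$ *pieces*, two *blocks* called the *carrier* and the *starter*, possibly a *companion*, and some *small* items. We use four types.

| type | $m$ | companion | $k$ | capacities | $\alpha$ |
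|---|---|---|---|---|---|
| (a) | 1 | no | 2 | $1.087W$ | 1/2 |
| (b) | 1 or 2 | yes | 9 | $1.087W$ in each row | 9/10 |
| (c) | 1 | yes | 1 | $1.0019W$ | 1/2 |
| (d) | 2 | no | 1 | $1.087W,\ 1.095W$ | 0 |

Let $K$ be the number of pieces and companions, so that $\alpha=1-1/K$. Each minimal weight and each profit is the sum of a *base* and a *surplus*. The bases are as follows.

- The companion has weight $0.02W$ in every row and profit $W/K$.
- A block has weight $0.98W$ in every row if there is a companion, and $W$ otherwise. Its profit is $kW/K$.
- The pieces share equally the base weight of one block in row $m$, and have base weight 0 in any other row. Each has profit $W/K$.
- Small items have base weights and profit 0.

The surpluses are non-negative integers, specified in each reduction and independent of $W$. The profit surplus of the starter is always one plus the sum of all other profit surpluses. Let $N$ be the sum of all surpluses, and set
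$$W=90000\,N\lceil1/\rho\rceil.$$
Types (a), (b) and (d) are proportional. In type (c), the companion and the two blocks have variation $W/500$, and all other weights are certain.

A *frame* consists of the companion, if any, together with either one block or all the pieces. The frame made with the pieces is called *safe*. The carrier frame and the starter frame are called *unsafe*. Every frame has base profit $W$ and base weight $W$ in row $m$.

**Lemma 3.2.** *Let $wx\le b$.*

1. *If $x$ contains a frame, all its other items are small. Otherwise $px\le\alpha W+N<W$.*
2. *If $x$ contains an unsafe frame, then $x$ is heavy or the type is (c), and $P(A_1x\le b_1)\le0.88$.*
3. *If $x$ contains no unsafe frame, then $P(Ax\le b)\ge0.92$. In type (b), moreover, $\sum_j\beta_j(x)\le0.08$.*

*Proof.* 1. In row $m$, a block together with a piece or another block exceeds the capacity. The closest case is type (b), where $0.98\cdot\frac{10}9>1.088$. So the non-small items of $x$ lie in one frame. Omitting an item of a frame loses at least $W/K$ of base profit.

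2. An unsafe frame weighs at least $W$ in each row, and $W>b_j/1.1$. Let $\eta,\eta'$ denote independent uniform variables. The probability that row 1 holds is at most:

- $P(\eta\le0.87)=0.87$ in types (a) and (d);
- $P(0.98\eta+0.02\eta'\le0.87)=0.86/0.98<0.88$ in type (b);
- $P(\eta+\eta'\le0.95)<1/2$ in type (c).

3. The surpluses add at most $1.1N<W/80000$ to any realized weight. If $x$ contains a block, it lacks the companion. Its maximal weight is then below $1.079W$ in type (b) and below $0.983W$ in type (c), so all rows hold surely.

Otherwise $x$ lies in the union of the safe frame and the small items, and only row $m$ can fail. In types (c) and (d), this row holds when one uniform variable is at most 0.94. In type (a), it holds when $\eta+\eta'\le1.7$, an event of probability 0.955. In type (b), we have $d_m\ge1.087W-1.05(W+N)\ge0.0369W$ and
$$\Big(\sum_i\delta_{mi}^2x_i\Big)^{1/2}\le\frac{W\sqrt{0.98^2/9+0.02^2}+N}{10}\le0.0328W.$$
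Hence $\beta_m(x)\le\exp(-2\cdot1.125^2)<0.08$. □

From now on, the test is assumed accurate in types (a), (c) and (d), and only admissible in type (b). We record three consequences.

- **(F1)** A solution with $wx\le b$ is accepted if and only if it contains no unsafe frame. The same condition characterizes chance-feasibility. In the proportional types, FA and AFA are descents.
- **(F2)** We have $W\le V^*\le W+N$. So a profit of at least $W$ is at least $(1-\rho)V^*$, and a profit of at most $\alpha W+N$ is at most $(\alpha+\rho)V^*$.
- **(F3)** Whenever the starter frame is feasible for a robust problem or a problem of a descent, every optimal solution contains it.

Note also that every item fits alone in types (b) and (c).

## 4. Complexity of the search for $\gamma$

### 4.1. A guarantee for one constraint

We omit the row index when $m=1$. Part 2 of the next statement is a known type of bound (*cf.* [16]), included for comparison with Theorem 4.1.

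**Proposition 4.1.** *Let $m=1$.*

1. *For a proportional instance and the exact test, $V_{\rm FA}\ge V^*/2$. The same guarantee is obtained from the single problem RILP($\gamma^\circ$), where $\gamma^\circ=\min\{1,(b-b/1.09)/D\}$.*
2. *If every item fits alone, an optimal solution of RILP(1) is accepted and has profit at least $V^*/2$.*

*Proof.* A set of total weight at most $3t/2$, whose items each weigh at most $t$, splits into two sets of weight at most $t$. Indeed, if its weight exceeds $t$, take items by decreasing weight until their total reaches $t/2$. Both this part and the remainder weigh at most $t$. Applied to the maximal weights of an optimal chance-feasible solution, with $t=b$, this proves part 2.

For part 1, let $t^\circ=b/1.09$ and consider $x$ with $0<wx\le t^\circ$. The variable $Y=\sum_iw_i\eta_ix_i/(wx)$ has a log-concave density on $[0,1]$, symmetric about $1/2$. This density is non-increasing on $[1/2,1]$, so $P(Y>0.9)\le0.1$. Since $Ax=(1+Y/10)\,wx$, the solution $x$ is chance-feasible.

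Conversely, each item of a chance-feasible solution weighs at most $t^\circ$, and the total is at most $b<3t^\circ/2$. By the splitting argument, the nominal optimum for capacity $t^\circ$ is at least $V^*/2$.

Every rejected solution weighs more than $t^\circ$. Weights being integers, a descent keeps its capacity at least $\lfloor t^\circ\rfloor$, and so $V_{\rm FA}\ge V^*/2$.

Finally, RILP($\gamma^\circ$) has capacity $t^\circ$ unless $D<b-t^\circ$. In that case all items together weigh $10D<t^\circ$, and the claim is trivial. □

### 4.2. The guarantee cannot be improved

**Theorem 4.1.** *Fix $\rho\in(0,1/20)$. For $m=1$, it is $\Sigma_2^p$-hard to distinguish $V_{\rm rob}\ge(1-\rho)V^*$ from $V_{\rm rob}\le(\alpha+\rho)V^*$ in each of the following cases:*

- *(a) $\alpha=1/2$, the test is accurate, and the instance is proportional;*
- *(b) $\alpha=9/10$, the test is admissible, the instance is proportional, and every item fits alone;*
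- *(c) $\alpha=1/2$, the test is accurate, every item fits alone, and only three weights are uncertain.*

*In (a) and (b), $V_{\rm rob}$ may be replaced by $V_{\rm FA}$. In (c), RILP may be replaced by the model of Bertsimas and Sim.*

*Proof.* Deciding a sentence $\exists y\,\forall z\,\varphi(y,z)$, with $y\in\{0,1\}^r$ and $\varphi$ a Boolean formula, is $\Sigma_2^p$-complete [18]. Put
$$a(y)=\sum_{l=1}^r3^{l-1}y_l,\qquad \Lambda=a(1,\dots,1).$$
Apply Lemma 3.1 with inputs $(y,z)$, valid when $\varphi(y,z)$ is false, and with $f(y,z)=2a(y)$. Let $B=1+2\Lambda+f(G)$.

We build an instance of type (a), (b) or (c). Its small items are the *code items* $g\in G$ and $r$ *free items*. The non-zero weight surpluses are:

| item | code item $g$ | free item $l$ | first piece | starter |
|---|---|---|---|---|
| surplus | $Bh_g+f_g$ | $3^{l-1}$ | $BH+\Lambda$ | $BH+2\Lambda+1$ |

The carrier has profit surplus 1. Every other item, except the starter, has a profit surplus equal to twice its weight surplus.

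Let $\sigma(x)$ be the total weight surplus of $x$. A solution with the safe frame has profit $W+2\sigma(x)$, and one with the carrier frame has profit $W+2\sigma(x)+1$. For $u\in\{0,1\}^r$, let $x_u$ consist of the safe frame and the free items indicated by $u$. Then $\sigma(x_u)=BH+\Lambda+a(u)$.

*Claim. Some solution with the carrier frame has the same weight as $x_u$ if and only if $\varphi(u,z)$ is false for some $z$.*

Such a solution has a set $S$ of code items and a vector $v$ of free items with
$$Bh(S)+f(S)+a(v)=BH+\Lambda+a(u).$$
Both $f(S)+a(v)$ and $\Lambda+a(u)$ lie in $[0,B)$. So the equation holds if and only if $S$ encodes a valid pair $(y,z)$ and
$$\sum_{l=1}^r3^{l-1}(2y_l+v_l-1-u_l)=0.$$
The coefficients lie in $[-2,2]$, so the sum vanishes only if all of them do. This means that $y_l=u_l$ and $v_l=1-u_l$ for all $l$, which proves the claim.

Every frame has total variation greater than $b-W$. Hence a solution containing a frame is feasible for RILP($\gamma$) if and only if $wx\le b-\gamma D$. Moreover, $b-\gamma D$ takes every value in $[W,b]$.

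*Suppose that the sentence is false.* Let $x$ be accepted and optimal for some RILP($\gamma$), and assume that it contains a frame. By (F1), this frame is safe. By (F3), the starter frame is infeasible, so $\sigma(x)\le BH+2\Lambda$. A code item weighs at least $B>\Lambda$, and therefore $x=x_u$ for some $u$. The claim gives a feasible solution of profit $px+1$, a contradiction. Thus $V_{\rm rob}\le\alpha W+N$.

In types (a) and (b), a descent keeps its capacity in $[W-1,b]\subset[b/1.1,b]$. It thus solves only problems RILP($\gamma$), and $V_{\rm FA}\le V_{\rm rob}$.

*Suppose that $\varphi(u,z)$ holds for all $z$.* We show that $x_u$ is the unique best solution of weight at most $wx_u$.

- A solution without a frame has profit less than $W$.
- The starter frame is too heavy.
- A strictly lighter solution with another frame has profit at most $px_u-1$.
- At equal weight, the claim excludes the carrier frame, and a solution with the safe frame equals $x_u$ because $a$ is injective.

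Choosing $\gamma$ with $b-\gamma D=wx_u$ now gives $V_{\rm rob}\ge W$.

Consider a descent with capacity $t\ge wx_u$. Its current solution has profit at least $px_u$. If this solution is rejected, it differs from $x_u$, so it is strictly heavier, and the next capacity is again at least $wx_u$. Hence $V_{\rm FA}\ge W$ in types (a) and (b).

The stated gaps follow from (F2). In type (c), the three non-zero variations are equal, so the model of Bertsimas and Sim with budget $\Gamma$ is RILP($\min\{1,\Gamma/3\}$). □

For the exact test, the constant $1/2$ in (a) and (c) is best possible, by Proposition 4.1.

### 4.3. Small coefficients

With more rows, large numbers are no longer needed.

**Theorem 4.2.** *Fix $\rho\in(0,1/20)$ and an accurate test. For proportional instances with arbitrary $m$ and all data $O(n)$, it is $\Sigma_2^p$-hard to distinguish $V_{\rm rob}=V^*$ from $V_{\rm rob}\le(1/2+\rho)V^*$.*

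*Proof.* Let $\psi(y,z)$ be a CNF formula with $s$ clauses and $y\in\{0,1\}^r$. Deciding whether $\psi(y,\cdot)$ is unsatisfiable for some $y$ is $\Sigma_2^p$-complete [18]. Put $W=3(r+s)\lceil1/\rho\rceil$ and $U=2W+3(r+s)$. The items are:

- one *literal item* for each of the $2r$ literals on $y$, of profit 3;
- one *occurrence item* for each occurrence of a literal in a clause, of profit 3;
- two pieces, of profits $W+3s-1$ and $W$;
- two blocks $C$ and $F$, of profits $2W$ and $U-2$.

There are three kinds of rows, and unspecified weights are zero.

A *conflict row* gives weight 10 to two items and has capacity 11. For every $\gamma$, it forbids exactly their joint use. We put in conflict two occurrences in the same clause, any two items carrying opposite literals, each piece with each occurrence item, and $F$ with every other item.

Each literal item has a *switch row*, with weight $1000r$ and capacity $1100r-1$. The item is allowed when $\gamma_j=0$ and forbidden when $\gamma_j=1$. If the item is used, the row fails with probability $1/(100r)$.

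The *main row* has capacity 1087, and gives weight 1000 to each block and 500 to each piece. It excludes a block together with a piece. For every $\gamma$, it allows the two pieces together if and only if it allows a block.

Let $wx\le b$. If $x$ contains a block, the main row holds with probability 0.87. Otherwise $P(Ax\le b)\ge1-0.26^2/2-0.01>0.92$. So $x$ is accepted, and is chance-feasible, exactly when it has no block. It follows that $V^*=U-1$, attained by the two pieces and $r$ literal items.

Suppose that the main row allows a block. A solution containing $C$ can reach profit $U$ if and only if the allowed literals contain an assignment $y$ for which $\psi(y,\cdot)$ is satisfiable. Otherwise its profit is at most $U-3$.

If some $\psi(y,\cdot)$ is unsatisfiable, forbid the literals that are false under $y$, and set $\gamma_j=0$ in all other rows. The robust optimum is then an accepted solution of profit $U-1$.

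If every $\psi(y,\cdot)$ is satisfiable, no robust optimum contains both pieces. Indeed, it would need $r$ literal items to match the profit of $F$, and it would then be beaten by a solution containing $C$. Therefore $V_{\rm rob}\le W+3(r+s)\le(1/2+\rho)V^*$. □

## 5. Complexity of the fast algorithm

With two rows, the weights of a rejected solution determine which solution comes next. We show that this memory suffices to evaluate a quantified formula.

### 5.1. A greedy chain in the plane

Scan a sequence of points, keeping a point when both of its coordinates are strictly larger than those of the last point kept. The points kept are known as chain records [9]. That monotone planar paths can simulate Boolean formulas is known from [1]. We need the following explicit construction.

Let $\Phi=Q_1y_1\cdots Q_ry_r\,\varphi(y)$ be a quantified Boolean formula, and let $E=2^{r+1}$. Number the nodes of its evaluation tree from 1 to $E-1$ in symmetric order (left subtree, node, right subtree).

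If $2^\nu$ is the largest power of 2 dividing $i$, then node $i$ has height $\nu$. Its subtree consists of the integers strictly between $e^-=i-2^\nu$ and $e^+=i+2^\nu$. An odd node $i$ is the leaf for the assignment with binary expansion $(i-1)/2$. A node of height $\nu\ge1$ carries the quantifier $Q_{r-\nu+1}$.

Set $q^0=(0,0)$ and
$$q^i=\begin{cases}(2e^++1,\ 2i)&\text{if $i$ is a true leaf or an existential node,}\\(2i,\ 2e^++1)&\text{if $i$ is a false leaf or a universal node.}\end{cases}$$
The point $q^i$ is computable from $i$ in polynomial time.

**Lemma 5.1.** *Keep $q^0$ and scan $q^1,\dots,q^{E-1}$. The second coordinate of the last point kept is at most $2E-2$ if $\Phi$ is true, and equals $2E+1$ otherwise.*

*Proof.* Call the last point kept the current point. We prove the following by induction on the height of a node $i$.

*Suppose that both coordinates of the current point are at most $2e^-+1$ just before the subtree of $i$ is scanned. Afterwards, the current point is $(2e^++1,c)$ if the node is true and $(c,2e^++1)$ if it is false, for some $c\le2e^+-2$.*

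For a leaf, $2e^-+1<2i=2e^+-2$. So $q^i$ is kept and has the required form.

Let $i$ be existential. If its left child is true, the left subtree leaves a current point $(2i+1,c)$ with $c\le2i-2$. Then $q^i=(2e^++1,2i)$ is kept. No point of the right subtree has a coordinate above $2e^++1$, so none is kept, and the statement holds.

If the left child is false, the current point is $(c,2i+1)$ with $c\le2i-2$. Then $q^i$ is not kept, and the induction hypothesis applies to the right subtree. The right child has the same value as node $i$ and the same endpoint $e^+$, so the statement holds again.

The universal case follows by exchanging the coordinates and the truth values. At the root, $e^-=0$ and $e^+=E$. □

### 5.2. Two constraints

**Theorem 5.1.** *Fix $\rho\in(0,1/20)$. For proportional instances with $m=2$, it is PSPACE-hard to distinguish $V_{\rm FA}\ge(1-\rho)V^*$ from $V_{\rm FA}\le(\alpha+\rho)V^*$ in each of the following cases:*

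- *$\alpha=0$ and the test is accurate;*
- *$\alpha=9/10$, the test is admissible, and every item fits alone.*

*The same holds for the profit returned by any descent.*

*Proof.* Deciding $\Phi$ is PSPACE-complete [18]. Let $M=2E+1$ and $q^E_2=2E$. Define
$$\lambda_j(i)=M(M-q^i_j)+i$$
for $0\le i<E$ and $j=1,2$, and also for $(i,j)=(E,2)$. These numbers lie in $[0,M^2]$, and $\lambda_j(0)=M^2$. Since $M>E$, for $i<i'$ we have
$$\lambda_j(i')\le\lambda_j(i)-1\ \text{ if }q_j^{i'}>q_j^i,\qquad\lambda_j(i')>\lambda_j(i)\ \text{ otherwise.}\tag{5.1}$$

Apply Lemma 3.1 to the $r+1$ bits of $i$, valid when $i\ne0$, with the functions $\lambda_1$, $\lambda_2$ and $\pi(i)=E-i$. Let $B=1+M^2+\pi(G)$.

We use type (d) for the first case and type (b) for the second. The small items are the elements of $G$, and the non-zero surpluses are:

| item | row 1 | row 2 | profit |
|---|---|---|---|
| $g\in G$ | $Bh_g+\lambda_{1,g}$ | $Bh_g+\lambda_{2,g}$ | $Bh_g+\pi_g$ |
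| first piece | 0 | $BH+\lambda_2(E)$ | $BH$ |
| starter | $BH+M^2$ | $BH+M^2$ | as in Sect. 3.2 |

Let $x^0$ be the starter frame and $x^E$ the safe frame. For $0<i<E$, let $x^i$ consist of the carrier frame and the subset of $G$ that encodes $i$. Then
$$w_jx^i=W+BH+\lambda_j(i)$$
whenever $\lambda_j(i)$ is defined, while $w_1x^E\le0.02W$. For $1\le i\le E$,
$$px^i=W+BH+E-i.$$
By (F1), $x^E$ is accepted and the other $x^i$ are rejected. Consider any descent.

*The descent reaches $x^0$.* Initially $x^0$ fits. While it fits, the current solution contains it by (F3), and is rejected. If that solution differs from $x^0$, it also contains a small item, whose weights are positive in both rows. By (2.1), $x^0$ then still fits. No solution occurs twice, so $x^0$ is eventually the current solution.

*Afterwards, a fitting solution of profit at least $W+BH$ is one of $x^1,\dots,x^E$.* Such a solution contains a frame. This is not the starter frame, which no longer fits. Both capacities are now at most $W+BH+M^2<W+BH+B$. Hence no small item can be added to the safe frame, because of row 2.

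Now let the carrier frame be combined with $S\subseteq G$. If $h(S)>H$, the weight is at least $W+BH+B$. If $h(S)<H$, the profit is at most $W+BH-B+\pi(G)<W+BH$. Thus $h(S)=H$, as required.

*The descent follows the greedy chain.* Suppose that $x^i$ has just been rejected, with $0\le i<E$. No $x^{i'}$ with $1\le i'<i$ fits, since it would have been preferred to $x^i$. The solution $x^i$ itself is cut off. By (2.1) and (5.1):

- for $i<i'<E$, the solution $x^{i'}$ fits if and only if both coordinates of $q^{i'}$ exceed those of $q^i$;
- the solution $x^E$ fits if and only if $2E>q^i_2$.

Profits decrease with the index. So the next solution is the fitting $x^{i'}$ of smallest index, if there is one. The descent therefore visits exactly the points kept in Lemma 5.1, in the same order.

If $\Phi$ is true, $x^E$ fits after the last of these points. It is returned, with profit at least $W$.

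If $\Phi$ is false, $x^E$ does not fit at that moment, and never fits again. The returned solution then contains neither the safe frame nor an unsafe one. Its profit is at most $\alpha W+N$. We conclude with (F2). □

**Remark 5.1.** In these instances, $\gamma=(1,0)$ excludes the unsafe frames and gives $V_{\rm rob}=V^*$. A false formula in type (d) thus gives an unconditional example with $V_{\rm FA}\le\rho V_{\rm rob}$. The loss is caused by the path of the algorithm, and Proposition 4.1(1) does not extend to two rows.

### 5.3. Consequences

The next statement locates the problems exactly. To make $V_{\rm FA}$ well defined, we break ties lexicographically and use the row selection rule of [14].

**Corollary 5.1.** *Fix an admissible polynomial-time test, and consider proportional instances together with an integer $V$.*

1. *Deciding whether $V_{\rm rob}\ge V$ is $\Sigma_2^p$-complete for every fixed $m\ge1$.*
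2. *For FA, deciding whether $V_{\rm FA}\ge V$ is $\Sigma_2^p$-complete for $m=1$ and PSPACE-complete for $m=2$.*

*Proof.* Hardness follows from the type (b) instances with $V=W$. In part 1, the row may be completed by rows of zero weights.

For membership in part 1, let $wx\le b$. There is a largest $\gamma(x)\in[0,1]^m$ for which $x$ is feasible. Its $j$-th component is 1 if row $j$ holds for the maximal weights, and $(b_j-w_jx)/D_j$ otherwise. Feasible sets shrink as $\gamma$ grows, so $x$ is optimal for some $\gamma$ if and only if it is optimal for $\gamma(x)$. It suffices to guess an accepted $x$ with $px\ge V$ and to check this coNP condition.

For $m=1$, FA visits the lexicographic optima of all capacities in $[b/1.1,b]$, by non-increasing profit, until one is accepted. The same certificate works, with lexicographic optimality.

For $m=2$, FA can be simulated in polynomial space by storing $\gamma$ and solving each robust problem by enumeration. □

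By contrast, the existence of an accepted solution of profit at least $V$ is an NP question for such a test. Restricting attention to robust optima therefore raises the complexity of the problem, unless the polynomial hierarchy collapses.

Call a procedure *solver-polynomial* if it runs in polynomial time when two operations count as single steps: solving a mixed-integer linear program exactly, and testing a solution of the given instance. Solving RILP($\gamma$) is such a step by [14, Prop. 4.4].

**Corollary 5.2.** *Fix an accurate test and consider proportional instances.*

1. *Unless $\Sigma_2^p=\mathrm P^{\rm NP}$, no solver-polynomial procedure always finds an accepted robust optimum of profit at least $\theta V_{\rm rob}$, for any constant $\theta>1/2$. This holds for $m=1$, and also for arbitrary $m$ with polynomially bounded data.*
2. *Unless $\mathrm{PSPACE}=\mathrm P^{\rm NP}$, no solver-polynomial procedure estimates $V_{\rm FA}$ within any constant factor for $m=2$.*

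*Proof.* On all our instances, the verdict of the test is computable in polynomial time, by (F1) or by the proof of Theorem 4.2. A solver-polynomial procedure can therefore be simulated on them with an NP oracle. For $\rho$ small enough, its answer separates the two cases of Theorem 4.1(a), 4.2 or 5.1. □

## 6. Conclusion

Two limits of the robust approach of [14] have been established for knapsack problems with 10% proportional variations and exact probabilities. With one constraint, an explicit parameter gives half of the optimum, and no solver-polynomial search guarantees a larger constant fraction of the best robust value unless the polynomial hierarchy collapses. With two constraints, the fast algorithm can lose an arbitrary factor, and its result is PSPACE-hard to approximate.

These are worst-case statements about the method. They do not contradict its good behaviour on random data, and the chance-constrained optimum of our instances is easy to find. The instances of types (a) and (d) contain items that are not chance-feasible on their own, while types (b) and (c) show that hardness survives the removal of such items. We do not know the best constant for the Hoeffding test. We also leave open the complexity of variants that tighten a single row without applying Step 2 to the others, since these are not descents.
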